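\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[A Stability Threshold under Time-Varying Delay]{A Stability Threshold of Sharp Order for an Inverse Quasi-Variational Neural Network with Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the neural network of Dey and Reich for inverse quasi-variational inequalities when its constraint set is computed from a delayed state. Suppose that the governing function is $\beta$-strongly monotone and $L$-Lipschitz with $L>\beta$, that the projections onto the constraint sets are $\kappa$-Lipschitz in the state, and that $\alpha>0$ is the projection parameter. We prove that the supremum of those $\kappa$ for which every such network converges, in every dimension and for every bounded measurable delay, has the order
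\[
\beta\min\{1,\alpha/L\}^{p},\qquad p=1-\tfrac1\pi\arcsin(\beta/L).
\]
The implied constants depend only on $L/\beta$ and are absolute when $L\ge2\beta$. The sufficient condition gives global exponential stability and is proved with a fractional derivative. The matching example has a linear governing function and a linearly moving compact set. It converges under every constant delay, but has a periodic trajectory under a sawtooth delay. The same exponent governs the worst error caused by a time-dependent displacement of a fixed constraint set.
\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

We work in $\R^n$ with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and write $P_C$ for the nearest point projection onto a nonempty, closed and convex set $C$. Let $f:\R^n\to\R^n$, and let $\Phi$ assign such a set to each point of $\R^n$. The \emph{inverse quasi-variational inequality problem} (IQVIP) asks for a point $x^*$ with
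\begin{equation}\label{IQVIP}
f(x^*)\in\Phi(x^*)\quad\text{and}\quad\ip{x^*}{w-f(x^*)}\ge0\quad\forall w\in\Phi(x^*).
\end{equation}
For constant $\Phi$ this is the inverse variational inequality of He et al.\ \cite{HHL}. Aussel et al.\ \cite{AGM} used the general problem to model road pricing.

Extending a network for constant $\Phi$ (see \cite{ZGWC,VHT}), Dey and Reich \cite{DR} proposed to solve \eqref{IQVIP} by following the trajectories of
\begin{equation}\label{NN}
\dot x=\lambda(t)\{P_{\Phi(x)}(f(x)-\alpha x)-f(x)\},
\end{equation}
where $\alpha>0$ and $\lambda(t)>0$. They assumed that
\begin{itemize}
\item[(A1)] $f$ is $\beta$-strongly monotone and $L$-Lipschitz continuous;
\item[(A2)] $\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le\kappa\|x-x'\|$ for all $x,x',z\in\R^n$.
\end{itemize}
Their stability theorem \cite[Theorem 5.2]{DR} requires $1+2\kappa-2\beta+\alpha^2+L^2-2\alpha\beta<0$. This implies
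\begin{equation}\label{old}
\sqrt{L^2-2\alpha\beta+\alpha^2}+\kappa<\beta,
\end{equation}
and hence $L<\sqrt2\beta$. The first condition reappears in the second order system of Hai et al.\ \cite{HTV}, and conditions of the form \eqref{old} in the fixed-time systems of \cite{TL,Nam}. For the discretized network and a \emph{moving set} $\Phi(x)=s(x)+\Omega$, with $s$ $\kappa$-Lipschitz, \cite[Theorem 6.1]{DR} allows every $L$ and every $\kappa<\beta$, provided that $\alpha>(L^2+\kappa^2)/(2(\beta-\kappa))$. Trinh and Vuong \cite{TV} later obtained linear convergence beyond moving sets.

The proof of \cite[Theorem 5.2]{DR} gives more than the theorem states. Suppose that the constraint is computed from an earlier state, as when admissible traffic flows are set on the basis of past tolls. The network then becomes
\begin{equation}\label{DNN}
\dot x(t)=P_{\Phi(x(t-\tau(t)))}\big(f(x(t))-\alpha x(t)\big)-f(x(t)),
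\end{equation}
where the delay $\tau$ is bounded and measurable. (A factor $\lambda(t)$ lying between two positive constants is removed by a change of time.) Under \eqref{old}, the Lyapunov function $\|x-x^*\|^2$ and Halanay's inequality \cite{Hal} show that \eqref{DNN} is exponentially stable for every such delay.

We ask how far the restrictions on the parameters can be relaxed while this conclusion is kept. Let $\kappa^*(\alpha,\beta,L)$ be the supremum of all $\kappa\ge0$ with the following property: in every dimension, for all $f$ and $\Phi$ satisfying (A1) and (A2) and for every bounded measurable delay, \eqref{IQVIP} has a unique solution and all trajectories of \eqref{DNN} converge to it. Our main result, Theorem \ref{T:main}, states that for $L>\beta$ and all $\alpha>0$,
\begin{equation}\label{main}
\frac{\beta}{17}\min\Big\{1,\frac\alpha L\Big\}^{p}\le\kappa^*(\alpha,\beta,L)\le C\beta\min\Big\{1,\frac\alpha L\Big\}^{p},
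\qquad p=1-\frac1\pi\arcsin\frac\beta L .
\end{equation}
Here $C$ depends only on $L/\beta$ and is absolute when $L\ge2\beta$.

Thus every $\alpha>0$ tolerates some dependence of the constraint on the state. As $\alpha\to0$, the tolerance decays with an exponent that takes every value in $(\frac12,1)$ as the condition number varies. We also obtain the explicit sufficient condition $\alpha>2\kappa L/\sqrt{\beta^2-\kappa^2}$. So for a fixed ratio $\kappa/\beta\in(0,1)$ and $L\ge2\beta$, the parameter $\alpha$ need only be of order $L$, rather than $L^2/\beta$, and by \eqref{main} the order $L$ cannot be lowered. The upper bound in \eqref{main} does rely on the variation of the delay: our example converges under each constant delay, including zero.

Delayed projection networks have been studied for linear projection equations, quadratic programs and absolute value equations \cite{LCX,ZS,YZCH}, where sufficient conditions for stability are given. We know of no earlier analysis of \eqref{DNN}. Several of our tools are borrowed. Lemma \ref{L:gain1} and Proposition \ref{P:const} adapt Fukushima's descent argument for the regularized gap function \cite{Fuk}. Lemma \ref{L:gain2} uses the multiplier method of Zames and Falb \cite{ZF}, with exponential weights as in \cite{BLR}. Building a convex nonlinearity around a prescribed rotating orbit is an idea found in \cite{GTD,KS}. What produces the exponent $p$ is a fractional derivative of order $2p-1$, which serves as the multiplier, together with an orbit designed to be nearly extremal for it.

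Section \ref{Sec:2} collects the auxiliary facts, and Section \ref{Sec:3} shows that the problem and the network are well posed. Section \ref{Sec:4} contains the stability theorem. In Section \ref{Sec:5} we construct the example and deduce \eqref{main}. Section \ref{Sec:6} concludes the paper.

\section{Preliminaries}\label{Sec:2}

Assumption (A1) means that $\ip{f(x)-f(x')}{x-x'}\ge\beta\|x-x'\|^2$ and $\|f(x)-f(x')\|\le L\|x-x'\|$ for all $x,x'$. Throughout, $L>\beta>0$ and
\[
\varphi=\arcsin\frac\beta L,\qquad\gamma=1-\frac{2\varphi}\pi\in(0,1),\qquad p=\frac{1+\gamma}2,\qquad\Lambda=\sqrt{L^2-\beta^2}.
\]

\begin{definition}
A \emph{delay} is a measurable function $\tau:[0,\infty)\to[0,\bar\tau]$, where $\bar\tau<\infty$. A \emph{trajectory} of \eqref{DNN} is a continuous function on $[-\bar\tau,\infty)$ which is locally Lipschitz on $[0,\infty)$ and satisfies \eqref{DNN} for almost every $t\ge0$.
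\end{definition}

For a nonempty, closed and convex set $C$ and a vector $v$, put
\[
\F(C,v)=\{y\in C:\ip{v}{w-y}\ge0\ \ \forall w\in C\}.
\]
Problem \eqref{IQVIP} reads $f(x^*)\in\F(\Phi(x^*),x^*)$, and the usual characterization of the projection \cite{BC} reads
\begin{equation}\label{proj}
y=P_C(z)\iff y\in\F(C,y-z).
\end{equation}
We have $P_{s+\Omega}(z)=z-(I-P_\Omega)(z-s)$, and $I-P_\Omega$ is nonexpansive. Hence a moving set with a $\kappa$-Lipschitz mapping $s$ satisfies (A2).

\begin{lemma}\label{L:face}
Let $C$ and $D$ be nonempty, closed and convex, with $\|P_C(z)-P_D(z)\|\le\delta$ for all $z$. If $y\in\F(C,v)$, then $y_j=P_D(y-jv)$ converges, as $j\to\infty$, to a point $y'\in\F(D,v)$ with $\|y'-y\|\le\delta$.
\end{lemma}

\begin{proof}
By \eqref{proj}, $P_C(y-jv)=y$, so $\|y_j-y\|\le\delta$. Also
\[
j\ip{v}{w-y_j}\ge\ip{y-y_j}{w-y_j}\quad\forall w\in D.
\]
Dividing by $j$, we find that each cluster point $y'$ lies in $\F(D,v)$. For $w\in\F(D,v)$ the left side is nonpositive, so $\ip{y-y'}{w-y'}\le0$. Thus $y'=P_{\F(D,v)}(y)$ is the only cluster point.
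\end{proof}

\begin{lemma}\label{L:bern}
Let $c>0$, and let $h$ be one of the functions
\[
h_1(z)=z^\gamma(z+c)^{-\gamma},\qquad h_2(z)=z^{(1+\gamma)/2}(z+c)^{-\gamma/2}.
\]
Then $h(z)=\int_{(0,\infty)}(1-e^{-z\theta})\,dm(\theta)$ for $\re z>0$, where $m$ is a positive measure. For $h=h_1$ this measure is finite.
\end{lemma}

\begin{proof}
By \cite[Theorems 6.2 and 3.2]{SSV}, such a representation holds if $h$ is holomorphic on $\C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, maps the upper half-plane into itself, and satisfies $h(0+)=0$ and $h(x)/x\to0$ as $x\to\infty$. These conditions hold because $0<\arg(z+c)<\arg z<\pi$ when $\im z>0$. The mass of $m$ is $\lim_{x\to\infty}h(x)$.
\end{proof}

\begin{lemma}\label{L:trig}
The sums $\sum_{k=1}^Nk^{-1}\sin k\theta$ are bounded uniformly in $N$ and $\theta$. Moreover,
\[
\sum_{k=1}^N\frac{1-\cos k\theta}k\ge\log(N|\theta|)-5\qquad(0<|\theta|\le\pi).
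\]
\end{lemma}

\begin{proof}
The first fact is classical \cite{Zyg}. For the second we may assume that $N|\theta|>1$. Keep only the terms with $k\ge k_0=\lfloor1/|\theta|\rfloor+1$, and note that $k_0\le(1+\pi)/|\theta|$. We have $\sum_{k=k_0}^Nk^{-1}\ge\log(N/k_0)$, while summation by parts gives $|\sum_{k=k_0}^Nk^{-1}\cos k\theta|\le(k_0|\sin(\theta/2)|)^{-1}\le\pi$.
\end{proof}

\section{Existence and uniqueness}\label{Sec:3}

The following statement is standard, and we include it to fix the setting.

\begin{theorem}\label{T:exist}
Assume \textup{(A1)} and \textup{(A2)} with $\kappa<\beta$. Then \eqref{IQVIP} has exactly one solution. For each $\alpha>0$, each delay and each continuous initial function on $[-\bar\tau,0]$, the network \eqref{DNN} has exactly one trajectory.
\end{theorem}

\begin{proof}
The proof of \cite[Theorem 3.2]{DR} shows that, for any $a>0$, the solutions of \eqref{IQVIP} are the fixed points of a self-mapping of $\R^n$ with Lipschitz constant $(\sqrt{L^2-2a\beta+a^2}+\kappa)/a$. This is less than $1$ for large $a$. The right side of \eqref{DNN} is $(2L+\alpha)$-Lipschitz in the current state and $\kappa$-Lipschitz in the delayed one. Hence Picard iteration for the integral form of \eqref{DNN} converges on every bounded interval to its unique solution.
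\end{proof}

\section{Stability Analysis}\label{Sec:4}

In this section we assume (A1) and (A2) with $\kappa<\beta$. We denote the solution of \eqref{IQVIP} by $x^*$ and put $y^*=f(x^*)$ and $\Omega=\Phi(x^*)$. We first compare \eqref{DNN} with a perturbed network on the fixed set $\Omega$.

\begin{definition}\label{D:gain}
A \emph{perturbed trajectory} consists of a locally Lipschitz function $z:[0,\infty)\to\R^n$ with $z(0)=x^*$ and a locally bounded measurable function $\eta$ such that, almost everywhere,
\begin{equation}\label{pert}
y\in\F(\Omega,v),\qquad\text{where}\quad y=\dot z+f(z)-\eta,\quad v=\dot z+\alpha z.
\end{equation}
We say that the \emph{gain is at most $G$} if there is an exponentially decaying function $H\ge0$ with $\int_0^\infty H\le G^2$ such that all perturbed trajectories satisfy
\[
\|z(t)-x^*\|^2\le\int_0^tH(t-t')\|\eta(t')\|^2\,dt'\quad\forall t\ge0.
\]
\end{definition}

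\begin{lemma}\label{L:small}
Suppose that the gain is at most $G$ and that $\kappa G<1$. Then for each $\bar\tau$ there are $A,r>0$ such that, for every delay bounded by $\bar\tau$, every trajectory of \eqref{DNN} satisfies
\begin{equation}\label{expst}
\|x(t)-x^*\|\le Ae^{-rt}\max_{-\bar\tau\le t'\le0}\|x(t')-x^*\|\quad\forall t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\dot x+\alpha x$. By \eqref{proj}, $\dot x+f(x)\in\F(\Phi(x(t-\tau(t))),v)$. Lemma \ref{L:face} provides $y(t)\in\F(\Omega,v(t))$ within distance $\kappa\|x(t-\tau(t))-x^*\|$ of $\dot x+f(x)$. It is measurable, being a pointwise limit of measurable functions. Set
\[
z(t)=x(t)-e^{-\alpha t}(x(0)-x^*),\qquad\eta=\dot z+f(z)-y.
\]
Then $\dot z+\alpha z=v$, so $(z,\eta)$ is a perturbed trajectory, and
\begin{equation}\label{eta}
\|\eta(t)\|\le\|\dot x+f(x)-y\|+(\alpha+L)e^{-\alpha t}\|x(0)-x^*\|.
\end{equation}

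Choose $r\in(0,\alpha]$ so small that $G_r=(\int_0^\infty e^{2rt}H(t)\,dt)^{1/2}$ is finite and $\kappa e^{r\bar\tau}G_r<1$. Let $m_0$ be the maximum in \eqref{expst}, and let $m(T)=\max_{0\le t\le T}e^{rt}\|z(t)-x^*\|$. On $[-\bar\tau,T]$ we have $e^{rt}\|x(t)-x^*\|\le m(T)+m_0$. By \eqref{eta} and Definition \ref{D:gain},
\[
m(T)\le G_r\big[\kappa e^{r\bar\tau}(m(T)+m_0)+(\alpha+L)m_0\big].
\]
Hence $m(T)$ is at most a constant multiple of $m_0$, uniformly in $T$.
\end{proof}

We now give two estimates of the gain. The first is the better one for large $\alpha$.

\begin{lemma}\label{L:gain1}
For every $\alpha>0$, the gain is at most $\sqrt{\alpha^2+4L^2}/(\alpha\beta)$.
\end{lemma}

\begin{proof}
Given a perturbed trajectory, put
\[
\xi=z-x^*,\quad\bar y=P_\Omega(f(z)-\alpha z),\quad g=\bar y-f(z),\quad\bar v=g+\alpha z,\quad e=\dot z-g.
\]
Then $\bar y\in\F(\Omega,\bar v)$, $v-\bar v=e$ and $\bar y-y=\eta-e$. With $q=\ip{e}{\eta-e}$, it follows that
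\begin{equation}\label{q}
0\le\ip{v}{\bar y-y}\le q,\qquad\|e\|^2+2q\le\|\eta\|^2.
\end{equation}
The function $\bar y$ is locally Lipschitz, and $t'\mapsto\ip{\bar v(t)}{\bar y(t')}$ is smallest at $t'=t$. Hence $\ip{\bar v}{\dot{\bar y}}=0$ almost everywhere.

For $w\in\R^n$ let
\[
B(t,w)=e^{-\alpha t}\ip{x^*}{w-y^*}+\int_0^te^{-\alpha(t-t')}\ip{v(t')}{w-y(t')}\,dt'.
\]
This function is affine in $w$ with gradient $z(t)$, and it is nonnegative on $\Omega$. Write $B(t)=B(t,\bar y(t))$ and $V=B+\|g\|^2/(2\alpha)$. Then $V(0)=0$ and
\[
\dot B=-\alpha B+\ip{v}{\bar y-y}+\ip{z}{\dot{\bar y}}.
\]
Let $\dot f$ denote the derivative of $f(z(t))$. Since $z+g/\alpha=\bar v/\alpha$, the terms containing $\dot{\bar y}$ cancel in $\dot V$, and
\[
\dot V\le-\alpha B+q-\alpha^{-1}\ip{g}{\dot f}.
\]
By (A1), $h=\dot f-\beta\dot z$ satisfies $\ip{h}{\dot z}\ge0$ and $\|h\|\le\Lambda\|\dot z\|$. As $g=\dot z-e$,
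\[
\ip{g}{\dot f}\ge\frac\beta2\big(\|g\|^2+\|\dot z\|^2-\|e\|^2\big)-\Lambda\|e\|\|\dot z\|\ge\frac\beta2\|g\|^2-\frac{L^2}{2\beta}\|e\|^2.
\]
Therefore
\begin{equation}\label{V}
\dot V\le-\alpha B-\beta(V-B)+q+\frac{L^2}{2\alpha\beta}\|e\|^2.
\end{equation}
Next, $\ip{\xi}{\bar y-y^*}\le\ip{z}{\bar y-y^*}=B(t)-B(t,y^*)\le B(t)$. Since $\dot\xi=(\bar y-y^*)-(f(z)-y^*)+e$, we get
\begin{equation}\label{xi}
\frac d{dt}\|\xi\|^2\le2B-\beta\|\xi\|^2+\frac1\beta\|e\|^2.
\end{equation}

If $\alpha\ge2\beta$, then by \eqref{q}--\eqref{xi} the function $E=\|\xi\|^2+4V/\alpha$ satisfies
\[
\dot E\le-\beta E+\beta^{-1}(1+2L^2/\alpha^2)\|\eta\|^2,
\]
so we may take $H(t)=\beta^{-1}(1+2L^2/\alpha^2)e^{-\beta t}$. If $\alpha\le2\beta$, the same inequalities give
\[
\dot V\le-\frac\alpha2V+\frac{L^2}{\alpha\beta}\|\eta\|^2,\qquad\frac d{dt}\|\xi\|^2\le-\beta\|\xi\|^2+2V+\frac1\beta\|\eta\|^2.
\]
In this case we may take
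\[
H(t)=\frac{e^{-\beta t}}\beta+\frac{2L^2}{\alpha\beta}\int_0^te^{-\beta(t-t')}e^{-\alpha t'/2}\,dt',
\]
whose integral is $\beta^{-2}(1+4L^2/\alpha^2)$.
\end{proof}

\begin{lemma}\label{L:gain2}
For every $\alpha>0$, the gain is at most $17\beta^{-1}\max\{1,L/\alpha\}^p$.
\end{lemma}

\begin{proof}
If $\alpha\ge L$, Lemma \ref{L:gain1} gives the bound $\sqrt5/\beta$. If $\beta^2/(9L)\le\alpha\le L$, it gives $\sqrt5L/(\alpha\beta)$, which suffices because
\[
(L/\alpha)^{1-p}\le(3L/\beta)^{2\varphi/\pi}\le(3L/\beta)^{\beta/L}\le3.
\]
So assume that $\alpha\le\beta^2/(9L)$. Put $b=\alpha/2$, $\mu=L^2/\beta$ and $\nu=2\mu$.

Fix a perturbed trajectory and $T>0$. Let $\xi=z-x^*$ on $[0,T]$, and extend $\xi$ by $0$ for $t<0$ and by $e^{-\alpha(t-T)}\xi(T)$ for $t>T$. Replace $\eta$ by $0$ outside $[0,T]$. On the whole line define
\[
\tilde v=\dot\xi+\alpha\xi,\qquad\tilde y=\dot\xi+f(x^*+\xi)-y^*-\eta.
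\]
On $[0,T]$ these functions equal $v-\alpha x^*$ and $y-y^*$. Moreover, $\tilde v=0$ outside $[0,T]$, and $\tilde y=0$ for $t<0$. By (A1), the mapping $Q(\xi)=\xi-\mu^{-1}(f(x^*+\xi)-y^*)$ is Lipschitz with constant $\sqrt{1-\beta^2/L^2}=\cos\varphi$, and $Q(0)=0$.

Let $X,Y,Z,R$ be the products of $e^{bt}$ with $\xi,\tilde y,Q(\xi),\eta$, respectively. They lie in $L^2(\R)$, and so does $\dot X$. We use the unitary Fourier transform with kernel $e^{-i\omega t}$. The transform of $e^{bt}\tilde v$ is $(b+i\omega)\hat X$, and
\begin{equation}\label{Yhat}
\hat Y=(i\omega-b+\mu)\hat X-\mu\hat Z-\hat R.
\end{equation}

\emph{Step 1: the constraint.} For almost every $t\le T$ we have $y^*+\tilde y(t)\in\Omega$, so $\ell(t)=\alpha\ip{x^*}{\tilde y(t)}\ge0$. Fix $\theta>0$. Testing \eqref{pert} with the point $y^*+e^{-\alpha\theta}\tilde y(t-\theta)\in\Omega$ gives
\[
\ip{\tilde v(t)}{\tilde y(t)-e^{-\alpha\theta}\tilde y(t-\theta)}\le e^{-\alpha\theta}\ell(t-\theta)-\ell(t)
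\]
for almost every $t\in[0,T]$. Multiply by $e^{\alpha t}$ and integrate over $[0,T]$. The right side gives $-\int_{T-\theta}^Te^{\alpha t}\ell(t)\,dt\le0$. On the left we may integrate over $\R$, so Plancherel's theorem yields
\[
\re\int_\R(b-i\omega)\big(1-e^{-(b+i\omega)\theta}\big)\ip{\hat Y}{\hat X}\,d\omega\le0.
\]
Here the Hermitian product is linear in its first argument. Integrating in $\theta$ against the finite measure which represents $h_1$ in Lemma \ref{L:bern}, with $c=\nu-b$, we obtain
\begin{equation}\label{mult}
\re\int_\R We^{-i\chi}\ip{\hat Y}{\hat X}\,d\omega\le0,\qquad We^{-i\chi}=\frac{(b-i\omega)(b+i\omega)^\gamma}{(1+i\omega/\nu)^\gamma}.
\end{equation}
Explicitly, $W=\rho^{1+\gamma}J^{-\gamma}$ and $\chi=(1-\gamma)\psi_1+\gamma\psi_2$, where
\[
\rho=\sqrt{b^2+\omega^2},\quad J=\sqrt{1+\omega^2/\nu^2},\quad\psi_1=\arctan\frac\omega b,\quad\psi_2=\arctan\frac\omega\nu.
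\]

\emph{Step 2: the function $f$.} We claim that
\begin{equation}\label{contr}
\int_\R W\|\hat Z\|^2\,d\omega\le\cos^2\varphi\int_\R W\|\hat X\|^2\,d\omega.
\end{equation}
The kernel $k_\theta(t)=(4\pi\theta)^{-1/2}e^{-\theta b^2-t^2/(4\theta)}$ satisfies $\int k_\theta(t)e^{-i\omega t}dt=e^{-\theta\rho^2}$ and $\int k_\theta(t)e^{\pm bt}dt=1$. Expanding the square on the right below therefore shows that
\[
\int_\R(1-e^{-\theta\rho^2})\|\hat X\|^2d\omega=\frac12\iint k_\theta(t-t')e^{b(t+t')}\|\xi(t)-\xi(t')\|^2\,dt\,dt'.
\]
The same identity holds for $Z$ and $Q(\xi)$. This proves \eqref{contr} with $1-e^{-\theta\rho^2}$ in place of $W$. Since $W=\nu^\gamma h_2(\rho^2)$ with $c=\nu^2-b^2$, the claim follows from Lemma \ref{L:bern} and Tonelli's theorem.

Now insert \eqref{Yhat} into \eqref{mult}, and estimate the term containing $\hat Z$ by the Cauchy--Schwarz inequality and \eqref{contr}. The result is
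\begin{equation}\label{WD}
\int_\R WD\|\hat X\|^2d\omega\le\int_\R W\|\hat R\|\|\hat X\|\,d\omega,
\end{equation}
where $D=\omega\sin\chi+(\mu-b)\cos\chi-\mu\cos\varphi$. Both integrals are finite because $W$ and $D$ are $O(1+|\omega|)$.

\emph{Step 3: the symbol.} We show that, for all $\omega$, $D>0$ and
\begin{equation}\label{symbol}
WD\ge\frac{\beta b^{1+\gamma}}8,\qquad\frac WD\le\frac{9L^{1+\gamma}}\beta.
\end{equation}
By symmetry we may take $\omega\ge0$. Let $\chi_0=(1-\gamma)\psi_1=2\varphi\psi_1/\pi$. Since $0\le\chi_0\le\chi<\pi/2$,
\[
\mu(\cos\chi_0-\cos\chi)\le\mu\psi_2\sin\chi\le\tfrac12\omega\sin\chi.
\]
By the concavity of the cosine on $[0,\varphi]$,
\[
\mu(\cos\chi_0-\cos\varphi)\ge\mu\Big(1-\frac{2\psi_1}\pi\Big)(1-\cos\varphi)\ge\mu\,\frac{2\cos\psi_1}\pi\,\frac{\sin^2\varphi}2=\frac{\beta b}{\pi\rho}.
\]
Consequently,
\begin{equation}\label{D0}
D+b\ge\frac12\omega\sin\chi+\frac{\beta b}{\pi\rho}.
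\end{equation}
We have $\sin\chi\ge(1-\gamma)\sin\psi_1\ge2\beta\omega/(\pi L\rho)$ and $\omega^2/\rho\ge\rho-b$. Hence
\[
D\ge\frac\beta\pi\Big(\frac\rho L+\frac b\rho\Big)-\frac{\pi+1}\pi\,b.
\]
Half of the first term is at least $\frac\beta\pi\sqrt{b/L}\ge\frac{\sqrt{18}}\pi b>\frac{\pi+1}\pi b$. This proves the first of the following two estimates. The second then follows from \eqref{D0}, because $2D\ge D+b$ and $\sin\chi\ge\sin\psi_2=\omega/(\nu J)$:
\begin{equation}\label{D1}
D\ge\frac\beta{2\pi}\Big(\frac\rho L+\frac b\rho\Big)\ge b,\qquad D\ge\frac{\beta\omega^2}{8L^2J}.
\end{equation}

Note that $b\le L/18$ and $\nu\ge2L$. If $\omega\le L$, then $J\le\sqrt5/2$ and $b\le\rho\le1.002L$. The first estimate in \eqref{D1} gives $WD\ge\beta b^{1+\gamma}/(\pi\sqrt5)$ and $W/D\le2\pi L\rho^\gamma/\beta$, and \eqref{symbol} follows. If $\omega\ge L$, then $J/\omega\le\sqrt5/(2L)$ and $\omega\le\rho\le1.002\,\omega$. The second estimate gives
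\[
WD\ge\frac\beta8\Big(\frac\omega J\Big)^{1+\gamma},\qquad\frac WD\le(1.002)^2\,\frac{8L^2}\beta\Big(\frac J\omega\Big)^{1-\gamma},
\]
and \eqref{symbol} follows again.

\emph{Step 4: the pointwise bound.} By \eqref{WD} and the Cauchy--Schwarz inequality, $\int WD\|\hat X\|^2\le\int(W/D)\|\hat R\|^2$. Put $G=17\beta^{-1}(L/\alpha)^p$. Since $72\cdot2^{1+\gamma}<17^2$, \eqref{symbol} gives $\int\|X\|^2\le G^2\int\|R\|^2$. By the way $\xi$ was extended, $\int_T^\infty\|X\|^2=\alpha^{-1}e^{\alpha T}\|\xi(T)\|^2$. Therefore
\[
\|\xi(T)\|^2\le G^2\int_0^T\alpha e^{-\alpha(T-t)}\|\eta(t)\|^2\,dt,
\]
and we may take $H(t)=G^2\alpha e^{-\alpha t}$.
\end{proof}

\begin{theorem}\label{T:stab}
Assume \textup{(A1)} and \textup{(A2)}, let $\alpha>0$, and suppose that
\[
\kappa<\max\Big\{\frac{\alpha\beta}{\sqrt{\alpha^2+4L^2}},\ \frac\beta{17}\min\Big\{1,\frac\alpha L\Big\}^p\Big\}.
\]
Then for every bounded measurable delay the network \eqref{DNN} is globally exponentially stable at the unique solution of \eqref{IQVIP}, in the sense of \eqref{expst}.
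\end{theorem}

\begin{proof}
The hypothesis implies that $\kappa<\beta$. Combine Theorem \ref{T:exist} with Lemmas \ref{L:small}, \ref{L:gain1} and \ref{L:gain2}.
\end{proof}

For comparison with the example below, we show that constant delays cannot destabilize a compact moving set.

\begin{proposition}\label{P:const}
Assume \textup{(A1)}, and let $\Phi(x)=s(x)+\Omega_0$, where $\Omega_0$ is compact and convex and $s$ is $\kappa$-Lipschitz with $\kappa<\beta$. For every $\alpha>0$ and every constant delay $\tau\ge0$, all trajectories of \eqref{DNN} converge exponentially to $x^*$.
\end{proposition}

\begin{proof}
For $t\ge\tau$, the functions $h(t)=f(x(t))-s(x(t-\tau))$, $y=P_{\Omega_0}(h-\alpha x)$ and $\dot x=y-h$ are locally Lipschitz. With $v=\dot x+\alpha x$ we have $y\in\F(\Omega_0,v)$, so $\ip{v}{\dot y}=0$ almost everywhere. Pick $y_0\in\F(\Omega_0,x(\tau))$ and put
\[
B(t)=e^{-\alpha(t-\tau)}\ip{x(\tau)}{y(t)-y_0}+\int_\tau^te^{-\alpha(t-t')}\ip{v(t')}{y(t)-y(t')}\,dt'\ge0.
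\]
Then $\dot B=-\alpha B+\ip{x}{\dot y}$, and $V=2\alpha B+\|\dot x\|^2$ satisfies
\[
\dot V=-2\alpha^2B-2\ip{\dot x}{\dot h}\le-2\alpha^2B-(2\beta-\kappa)\|\dot x(t)\|^2+\kappa\|\dot x(t-\tau)\|^2.
\]
Choose $r\in(0,\alpha]$ with $r+\kappa e^{r\tau}\le2\beta-\kappa$. The function
\[
e^{rt}V(t)+\kappa\int_{t-\tau}^te^{r(t'+\tau)}\|\dot x(t')\|^2dt'
\]
is nonincreasing. Thus $\dot x$ decays exponentially, and $x$ converges exponentially to an equilibrium, which must be $x^*$.
\end{proof}

\section{An example}\label{Sec:5}

We construct a trajectory made of many planar rotations, with frequencies between $\alpha$ and a multiple of $L$. Only one fast rotation is driven, and it is driven weakly. The constraint set couples it to the others and sustains a slow rotation of large amplitude. The delay replays the slow rotation at high speed, which supplies the drive.

A suitable constraint set exists once a certain trigonometric polynomial is nonnegative, so we begin with that polynomial. Put $d_0=ie^{-2\pi}/4$.

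\begin{lemma}\label{L:poly}
Let $0<\gamma_0\le\gamma<1$. There are an integer $M\ge1$ and a number $C_1$, depending only on $\gamma_0$, with the following property. For each integer $K\ge1$ and $N=MK$, there are nonzero complex numbers $d_1,\dots,d_N$ and $c_*$ such that
\begin{equation}\label{phase}
\varphi+\frac{\gamma k}{2N}\le\arg d_k\le\frac\pi2\quad(1\le k\le N),\qquad|c_*|\le C_1K^{-\gamma},
\end{equation}
and, for all $\theta\in\R$,
\[
\Psi(\theta):=\re\Big[(1+i)d_0(1-e^{i\theta})+\sum_{k=1}^N(k+i)d_k(1-e^{ik\theta})+c_*(1-e^{iK\theta})\Big]\ge0.
\]
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $\gamma_0$. In the first three steps $N$ is an arbitrary positive integer.

\emph{Step 1: a one-sided cusp.} Let $g(t)=t^\gamma e^{-t}$ and $u(\theta)=\sum_{j\ge0}g(\theta+2\pi j)$ for $0\le\theta\le2\pi$. Since $g(0)=0$, $u$ extends to a continuous $2\pi$-periodic function. On $[2,2\pi]$ every term decreases, and $u'\le g'\le-\frac12e^{-2\pi}$. On $[0,2]$ we have $g(\theta)\ge\frac12e^{-2}\theta>0.06\,\theta$, while the sum of the other terms has Lipschitz constant at most $\sum_{j\ge1}2\pi je^{-2\pi j}<0.02$. Hence
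\begin{equation}\label{cusp}
u(\theta)-u(0)\ge\tfrac12e^{-2\pi}|\theta|\qquad(|\theta|\le\pi).
\end{equation}
The Fourier coefficients of $u$ are $\frac1{2\pi}\int_0^\infty g(t)e^{-ikt}dt=\frac{\Gamma(1+\gamma)}{2\pi}(1+ik)^{-1-\gamma}$, and they are absolutely summable. Put
\[
a_k=-\frac{\Gamma(1+\gamma)}\pi(1+ik)^{-1-\gamma},\qquad u_N(\theta)=-\re\sum_{k=1}^Na_ke^{ik\theta}.
\]
Estimating the tail of the Fourier series, we get
\begin{equation}\label{tail}
|u_N(\theta)-u_N(0)-u(\theta)+u(0)|\le CN^{-\gamma}.
\end{equation}
Since $\varphi=(1-\gamma)\pi/2$, we have $ka_k=\pi^{-1}\Gamma(1+\gamma)e^{i\varphi}k^{-\gamma}+O(k^{-1-\gamma})$. Therefore
\begin{equation}\label{uN}
|u_N'(\theta)|\le\sin\varphi\sum_{k=1}^Nk^{-\gamma}+\Big|\sum_{k=1}^Nk^{1-\gamma}\,\frac{\sin k\theta}k\Big|+C\le CN^{1-\gamma}.
\end{equation}
For the first sum we used $\sin\varphi\le\frac\pi2(1-\gamma)$ and $\sum_{k\le N}k^{-\gamma}\le N^{1-\gamma}/(1-\gamma)$. For the second we used summation by parts and Lemma \ref{L:trig}.

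\emph{Step 2: the coefficients.} Let $\theta_0=\gamma/(2N)$ and $\varphi'=\varphi+\gamma/2$, and define
\[
d_k=\frac{a_ke^{ik\theta_0}}{k+i}+\frac{N^{-\gamma}e^{i\varphi'}}{k^2+1}.
\]
The argument of the first term is $\varphi+\gamma\arctan(1/k)+k\theta_0$, and that of the second is $\varphi'$. Both lie in $[\varphi+k\theta_0,\pi/2]$, because $\pi/2=\varphi+\gamma\pi/2$. So $d_k\ne0$ and the first part of \eqref{phase} holds.

\emph{Step 3: positivity away from zero.} Let $U$ be $\Psi$ without its last term. Then $U=U_0+U_1+N^{-\gamma}U_2$, where
\begin{gather*}
U_0(\theta)=\re[(1+i)d_0(1-e^{i\theta})],\qquad U_1(\theta)=u_N(\theta+\theta_0)-u_N(\theta_0),\\
U_2(\theta)=\re\sum_{k=1}^N\frac{e^{i\varphi'}}{k-i}(1-e^{ik\theta}).
\end{gather*}
From \eqref{uN} and termwise differentiation,
\begin{equation}\label{deriv}
U(0)=0,\qquad|U'|\le CN^{1-\gamma},\qquad|U''|\le CN^{2-\gamma}.
\end{equation}
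Let $0<|\theta|\le\pi$. Since $|U_0(\theta)|\le\frac12e^{-2\pi}|\theta|$ and $\theta_0\le1/N$, the estimates \eqref{cusp}--\eqref{uN} give $U_0+U_1\ge-CN^{-\gamma}$. Also $|(k-i)^{-1}-k^{-1}|\le k^{-2}$ and $\cos\varphi'=\sin(\gamma(\pi-1)/2)\ge\gamma_0/2$. Lemma \ref{L:trig} therefore gives $U_2(\theta)\ge\frac{\gamma_0}2\log(N|\theta|)-C$. Hence
\[
U(\theta)\ge N^{-\gamma}\Big(\frac{\gamma_0}2\log(N|\theta|)-C\Big).
\]
Fix $M$ with $\frac{\gamma_0}2\log M\ge C+1$, and let $N=MK$. Then
\begin{equation}\label{lattice}
U(2\pi j/K)\ge\delta:=N^{-\gamma}\quad\text{for every integer $j$ not divisible by $K$}.
\end{equation}

\emph{Step 4: the last coefficient.} By \eqref{deriv}, $|U'|\le AK$ and $|U''|\le AK^2$ with $A=CK^{-\gamma}$. Put
\[
A_1=A+A^2/\delta,\qquad A_2=U'(0)/K,\qquad c_*=5A_1-iA_2.
\]
Then $|A_2|\le A$ and $|c_*|\le C_1K^{-\gamma}$. Write $\theta=(2\pi j+h)/K$ with $j$ an integer and $|h|\le\pi$. Since $5(1-\cos h)\ge h^2$,
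\[
\Psi(\theta)\ge U(\theta)+A_1h^2-A_2\sin h.
\]
If $K$ does not divide $j$, then \eqref{lattice} gives $\Psi(\theta)\ge\delta-2A|h|+A^2h^2/\delta\ge0$. If $K$ divides $j$, then Taylor's formula and $|h-\sin h|\le h^2/2$ give
\[
\Psi(\theta)\ge A_2(h-\sin h)-\tfrac12Ah^2+Ah^2\ge0.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:ex}
Let $L>\beta>0$. There are $c\in(0,1)$ and $C>0$, depending only on $L/\beta$ and absolute when $L\ge2\beta$, such that for each $\alpha\in(0,cL]$ one can find
\begin{enumerate}
\item a dimension $n\le L/\alpha+4$ and a linear mapping $f$ satisfying \textup{(A1)};
\item a compact convex set $\Omega\ni0$ and a linear mapping $S$ with
\[
\|S\|\le C\beta(\alpha/L)^p<\beta;
\]
\item a periodic, piecewise affine delay with values in $[0,2\pi/\alpha)$,
\end{enumerate}
for which the network \eqref{DNN} with $\Phi(x)=Sx+\Omega$ has a nonconstant periodic trajectory. Under every constant delay, all trajectories of the same network converge to the unique solution $x^*=0$.
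\end{theorem}

\begin{proof}
Apply Lemma \ref{L:poly} with $\gamma_0=\min\{\gamma,2/3\}$. Note that $\gamma_0=2/3$ when $L\ge2\beta$, and that $\Lambda=L\sin(\gamma\pi/2)\ge\gamma_0L$. Take $c\le\gamma_0/(\pi M)$, $K=\lfloor\Lambda/(\pi M\alpha)\rfloor$ and $N=MK$. Then $K\ge1$ and
\begin{equation}\label{K}
K\ge\frac{\gamma_0L}{2\pi M\alpha},\qquad\pi N\alpha\le\Lambda.
\end{equation}
We work in $\C^{N+2}\cong\R^{2N+4}$, with coordinates indexed by $0,1,\dots,N,*$ and inner product $\re\sum_k\bar v_ky_k$. Set $m_0=1$, $m_k=k$ for $1\le k\le N$, and $m_*=K$.

\emph{The function $f$.} Let $f(x)_k=(\beta-i\sigma_k)x_k$, where
\[
\sigma_k=m_k\alpha+\beta\cot(\arg d_k)\quad(0\le k\le N),\qquad\sigma_*=K\alpha.
\]
By \eqref{K}, $\sigma_0=\alpha$ and $\sigma_*$ lie in $[0,\Lambda]$. For $1\le k\le N$, we use \eqref{phase} and the convexity of the cotangent on $[\varphi,\pi/2]$, an interval of length $\gamma\pi/2$:
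\[
0\le\beta\cot(\arg d_k)\le\Big(1-\frac k{\pi N}\Big)\beta\cot\varphi=\Lambda-\frac{k\Lambda}{\pi N}\le\Lambda-k\alpha.
\]
Thus all $\sigma_k$ lie in $[0,\Lambda]$, and $f$ satisfies (A1).

\emph{The trajectory and the delay.} For $t\in\R$ let $x_k(t)=X_ke^{im_k\alpha t}$, where
\[
X_k=\sqrt{\frac{\im d_k}{\alpha\beta}}\quad(0\le k\le N),\qquad X_*=\sqrt{\frac{|c_*|}{\alpha\beta K}}.
\]
Let $\tau(t)\in[0,2\pi/\alpha)$ be congruent to $(1-K)t$ modulo $2\pi/\alpha$. Then
\[
x_0(t-\tau(t))=X_0e^{iK\alpha t}.
\]

\emph{The mapping $S$.} Let $(Sx)_*=\zeta x_0$, and let all other coordinates of $Sx$ vanish, where
\[
\zeta X_0=\beta X_*+\frac{c_*}{\alpha(1-iK)X_*}.
\]
The last term has modulus at most $\beta X_*$. Hence, by \eqref{phase} and \eqref{K},
\[
\|S\|=|\zeta|\le\frac{2\beta X_*}{X_0}=2\beta\sqrt{\frac{|c_*|}{|d_0|K}}\le2\beta\sqrt{\frac{C_1}{|d_0|}}\,K^{-p}\le C\beta\Big(\frac\alpha L\Big)^p.
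\]
We decrease $c$ so that $C\sqrt c<1$. As $p>1/2$, the last expression is then less than $\beta$.

\emph{The set $\Omega$.} Put $v=\dot x+\alpha x$ and $y(t)=\dot x(t)+f(x(t))-Sx(t-\tau(t))$. In coordinates, $v_k=\alpha(1+im_k)x_k$ and
\[
y_k=\beta(1-i\cot(\arg d_k))x_k\quad(0\le k\le N),\qquad y_*=(\beta X_*-\zeta X_0)e^{iK\alpha t}.
\]
It follows that $-\bar v_ky_k=(m_k+i)d_k$ for $0\le k\le N$, and that $-\bar v_*y_*=c_*$. Consequently, for all $t$ and $\theta$,
\begin{equation}\label{key}
\ip{v(t)}{y(t+\theta/\alpha)-y(t)}=\Psi(\theta)\ge0.
\end{equation}
Let $\Omega$ be the convex hull of the closed curve $y(\R)$. It is compact, and it contains the mean value of $y$, which is $0$. By \eqref{key}, $y(t)\in\F(\Omega,v(t))$ for all $t$. Equivalently,
\[
\dot x+f(x)\in\F\big(\Phi(x(t-\tau(t))),\,\dot x+\alpha x\big).
\]
By \eqref{proj}, this says that the periodic function $x$ is a trajectory of \eqref{DNN}.

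Finally, $0$ solves \eqref{IQVIP} because $f(0)=0\in\Phi(0)$. The remaining assertions follow from Theorem \ref{T:exist} and Proposition \ref{P:const}.
\end{proof}

\begin{theorem}\label{T:main}
Let $L>\beta>0$. Then \eqref{main} holds for all $\alpha>0$, with a constant $C$ that depends only on $L/\beta$ and is absolute when $L\ge2\beta$. Moreover,
\[
\frac{\alpha\beta}{\sqrt{\alpha^2+4L^2}}\le\kappa^*(\alpha,\beta,L)\le\beta.
\]
\end{theorem}

\begin{proof}
Both lower bounds come from Theorem \ref{T:stab}. If $f(x)=\beta x$ and $\Phi(x)=\{\beta x\}$, then every point solves \eqref{IQVIP}, so $\kappa^*\le\beta$. With $c$ as in Theorem \ref{T:ex}, this gives the upper bound in \eqref{main} for $\alpha>cL$, with the constant $1/c$. For $\alpha\le cL$ it follows from Theorem \ref{T:ex}.
\end{proof}

\begin{remark}
The jumps of the sawtooth are not essential for uniform stability. Approximate it almost everywhere by smooth delays with values in $[0,2\pi/\alpha]$, and keep the initial function fixed. By Gronwall's inequality, the resulting trajectories converge to the periodic one on bounded intervals. Hence in Theorem \ref{T:ex} no estimate \eqref{expst} can hold uniformly over smooth delays either.
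\end{remark}

The same estimates also settle a question which involves no delay. It concerns the error caused by a small time-dependent displacement of a fixed constraint set.

\begin{corollary}\label{C:noise}
Assume \textup{(A1)}, let $\Phi\equiv\Omega$, and let $x^*$ solve \eqref{IQVIP}. If $d$ is measurable and $\|d(t)\|\le\delta$ for all $t$, then every solution of $\dot x=P_{\Omega+d(t)}(f(x)-\alpha x)-f(x)$ satisfies
\[
\limsup_{t\to\infty}\|x(t)-x^*\|\le\frac{17\delta}\beta\max\Big\{1,\frac L\alpha\Big\}^p.
\]
Conversely, let $c$ and $C$ be as in Theorem \ref{T:ex}, and let $\alpha\le cL$. Then there is an example in which $d$ moves uniformly on a circle of some radius $\delta>0$ about the origin, and one solution satisfies
\[
\|x(t)-x^*\|\ge\frac\delta{C\beta}\Big(\frac L\alpha\Big)^p\quad\forall t\ge0.
\]
\end{corollary}

\begin{proof}
Define $z$ and $\eta$ as in the proof of Lemma \ref{L:small}, with $y=\dot x+f(x)-d$. By \eqref{eta}, $\|\eta(t)\|\le\delta+O(e^{-\alpha t})$, and Lemma \ref{L:gain2} gives the first assertion. For the second, take $f$, $\Omega$ and $x$ from the proof of Theorem \ref{T:ex}, and let $d(t)=Sx(t-\tau(t))$. Its only nonzero coordinate is $\zeta X_0e^{iK\alpha t}$, so $\delta=|\zeta|X_0$, while $\|x(t)\|\ge X_0$. The first assertion shows that $\delta>0$.
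\end{proof}

\section{Conclusion}\label{Sec:6}

For $L>\beta$, we have determined, up to a factor depending only on $L/\beta$, how far the parameter restrictions of \cite{DR} can be relaxed if stability is to survive every bounded measurable delay in the constraint. The factor is absolute when $L\ge2\beta$. The admissible Lipschitz constant of the constraint has the order $\beta\min\{1,\alpha/L\}^p$, where $p=1-\pi^{-1}\arcsin(\beta/L)$. A linear function and a linearly moving compact set already attain this order.

\begin{remark}
The dimension of our example grows like $L/\alpha$, and the constants in \eqref{main} do not match. We do not know the exact value of $\kappa^*$, nor whether a smaller exponent than $p$ is valid in each fixed dimension.
\end{remark}

\end{document}
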